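# Distributed forward-backward algorithms with corrections on a vertex cover for generalized Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed, preconditioned forward-backward algorithm can fail in merely monotone games, and the usual remedies change the update of every agent. We determine which agents actually have to change it: a set of agents can restore convergence in all monotone games on a given interference graph if and only if it is a vertex cover. We give two corrections with constant step sizes. The first is time invariant and uses cross gradients of the neighbours' costs. The second, for bounded action sets, uses only local gradients and a running average. Finally, we show that if the correcting agents share a time-invariant linear rule based on their own gradients, then a single uncorrected agent can prevent convergence.

## I. Introduction

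In a generalized Nash equilibrium problem, selfish agents are coupled through their costs and through shared constraints [1]. Its variational equilibria (v-GNE) can be computed over a network by the preconditioned *forward-backward* (FB) algorithm of Yi and Pavel [2], provided that the pseudo-gradient is strongly monotone or, more generally, cocoercive. Franci, Staudigl and Grammatico [3] compare FB with two alternatives. In their *forward-backward-forward* (FBF) algorithm, based on [4], every agent evaluates its gradient a second time, and monotonicity suffices. In their *forward-backward-half-forward* (FBHF) algorithm, based on [5], no agent does so, and strong monotonicity is assumed again.

This comparison leaves out the mixed populations. Suppose that some agents keep the FB update, for instance because their controllers cannot be replaced. Can the others correct on their behalf, and if so, which ones are needed?

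To our knowledge, this has not been asked for games on networks. The methods for general monotone games modify all agents, by a second forward step [3], a reflection [6], a relaxation [7], an anchor [8] or a corrected best response [9]. The "half" schemes [5], [6], [10] leave a summand of the operator uncorrected, but that summand must be cocoercive. One-sided corrections are known for two-player zero-sum games, with bilinear [11], [12] or convex-concave [13] coupling. There, a player who knows its own cost also knows that of its opponent, which is not so in a general-sum game.

We answer the question for monotone games with any number of agents and affine shared constraints.

- The correcting agents must form a vertex cover of the interference graph (Proposition 1).
- Any vertex cover suffices. With cross gradients, a constant-coefficient correction gives convergence to a v-GNE (Theorem 1). Without them, a running average gives convergence to the set of v-GNE when the action sets are bounded (Theorem 2). On a star, for example, only the hub has to change.
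- Cross gradients and time variation cannot both be dropped. Every stationary linear rule fails in some three-agent game with one uncorrected agent (Theorem 3), although one such rule works in all quadratic monotone games (Proposition 2).

Several ingredients are borrowed. The reflection term and its estimate come from [6]. We read a forward step as a backward step with a modified kernel, as in [10], and use the three-point identity of [14]. Splitting a game into potential and non-potential parts is a familiar idea [15]. Moving anchors appear in [8], in [16] for one side of a min-max problem, and in [17] as running averages for both sides of a zero-sum game. The rules in Theorem 3 are modelled on the stationary linear methods of [18], [19].

*Notation.* We write $\|u\|_\Phi^2=\langle\Phi u,u\rangle$, and $\Delta u^k=u^{k+1}-u^k$ for any sequence. The symbols $\mathrm{col}$, $\mathrm N$, $\mathrm{prox}$ and $\mathrm{zer}$ denote stacking, the normal cone, the proximal map and the set of zeros. Vector inequalities are componentwise, and $\mathrm i$ is the imaginary unit.

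## II. Mathematical Setup: The Monotone Game and its Interference Graph

Agent $i\in\mathcal I=\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $f_i(x_i,x_{-i})+g_i(x_i)$, subject to
$$Ax=\textstyle\sum_iA_ix_i\le b=\sum_ib_i\in\mathbb R^m.$$
The case $m=0$ means that there is no shared constraint.

**Standing Assumption 1 (Local costs).** Each $g_i$ is proper, lower semicontinuous and convex, with closed domain $\Omega_i$. Each $f_i(\cdot,x_{-i})$ is convex and continuously differentiable. ∎

**Standing Assumption 2 (Monotonicity).** The pseudo-gradient $F=\mathrm{col}(F_1,\dots,F_N)$, $F_i=\nabla_{x_i}f_i$, is monotone and $\ell$-Lipschitz on $\Omega=\prod_i\Omega_i$, with $\ell>0$. ∎

Let $G(x)=\prod_i\partial g_i(x_i)$. A point $x^*$ is a *v-GNE* if, for some multiplier $\lambda^*$,
$$0\in F(x^*)+G(x^*)+A^\top\lambda^*,\qquad Ax^*-b\in \mathrm N_{\mathbb R^m_{\ge0}}(\lambda^*).\tag{1}$$

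**Standing Assumption 3 (Constraint qualification).** A v-GNE exists, and $A\hat x<b$ for some $\hat x$ in the relative interior of $\Omega$. ∎

The game is played on an undirected *interference graph* $\mathcal G$: the cost $f_i$ depends only on $x_i$ and on the actions of the neighbours $\mathcal N_i$ of $i$ in $\mathcal G$.

We split $\mathcal I$ into a set $S$ of *correcting* agents and a set $T$ of *plain* agents. Accordingly, we write $x=(v,y)$ with $v=x_T$, $y=x_S$, and $F=(F_T,F_S)$. The set $S$ is a *vertex cover* if it meets every edge of $\mathcal G$. In that case no plain agent affects the cost of another, so
$$P:=\textstyle\sum_{i\in T}f_i\quad\text{satisfies}\quad\nabla_vP=F_T.\tag{2}$$
The function $P$ need not be convex in $x$.

## III. Distributed Generalized Nash Equilibrium Seeking via Partial Correction

As in [2], [3], agent $i$ keeps a multiplier estimate $\lambda_i\in\mathbb R^m_{\ge0}$ and an auxiliary variable $z_i\in\mathbb R^m$. These are exchanged over a communication graph, which may differ from $\mathcal G$.

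**Standing Assumption 4 (Graph connectivity).** The communication graph is connected, with symmetric nonnegative weights. ∎

Let $d_i$ be its weighted degrees, $L$ its Laplacian and $\bar L=L\otimes I_m$. Set $\mathbf A=\mathrm{diag}(A_i)$, $\bar b=\mathrm{col}(b_i)$ and $u=\mathrm{col}(x,z,\lambda)$. We use the operators of [3],
$$\begin{aligned}
\mathcal Au&=\mathrm{col}(F(x),\,0,\,\bar L\lambda+\bar b),\\
\mathcal Bu&=\mathrm{col}(\mathbf A^\top\lambda,\,\bar L\lambda,\,-\mathbf Ax-\bar Lz),\\
\mathcal Cu&=G(x)\times\{0\}\times \mathrm N_{\mathbb R^{mN}_{\ge0}}(\lambda).
\end{aligned}$$
Their sum $\mathcal M=\mathcal A+\mathcal B+\mathcal C$ is monotone and has a closed graph. Let $\mathcal Z=\mathrm{zer}\,\mathcal M$.

**Lemma 1** ([2, Thm. 2]). The $x$-components of the points of $\mathcal Z$ are exactly the v-GNE.

*Proof.* At a zero, $\bar L\lambda=0$, so the $\lambda_i$ agree, and summing the blocks of the last row gives (1). Conversely, the range of $\bar L$ consists of the vectors whose blocks sum to zero. Hence for every $x$ there is a $z$ with
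$$\bar b-\mathbf Ax-\bar Lz=\mathbf 1_N\otimes(b-Ax)/N.\tag{3}$$
With this $z$, a solution of (1) gives a zero of $\mathcal M$. ∎

### A. Forward-backward splitting with plain agents

All our schemes have the form of Algorithm 1. They differ only in the directions $p_j^k$ of the correcting agents. For $S=\emptyset$ we recover the preconditioned FB algorithm.

> **Algorithm 1: Preconditioned Forward Backward with local directions**
>
> Initialization: $x_i^{-1},x_i^0\in\Omega_i$, $\lambda_i^0\ge0$, $z_i^0\in\mathbb R^m$.
>
> Iteration $k$: agent $i$
>
> (1) receives its neighbours' $x_j^k$ and $\lambda_j^k$, forms $p_i^k$ (equal to $F_i(x^k)$ if $i\in T$), and sets
> $$x_i^{k+1}=\mathrm{prox}_{\rho_ig_i}\big[x_i^k-\rho_i(p_i^k+A_i^\top\lambda_i^k)\big],\qquad z_i^{k+1}=z_i^k-\sigma_i(\bar L\lambda^k)_i;$$
> (2) receives its neighbours' $z_j^{k+1}$ and sets
> $$\lambda_i^{k+1}=\mathrm{proj}_{\mathbb R^m_{\ge0}}\big[\lambda_i^k+\tau_i\big(A_i(2x_i^{k+1}-x_i^k)-b_i+(\bar L(2z^{k+1}-z^k-\lambda^k))_i\big)\big].$$

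With $\rho,\sigma,\tau$ the diagonal matrices of step sizes, the iteration is equivalent to
$$-\Phi\Delta u^k-\mathrm{col}(p^k,0,\bar L\lambda^k+\bar b)\in(\mathcal B+\mathcal C)u^{k+1},\qquad
\Phi=\begin{bmatrix}\rho^{-1}&0&-\mathbf A^\top\\0&\sigma^{-1}&-\bar L\\-\mathbf A&-\bar L&\tau^{-1}\end{bmatrix}.\tag{4}$$
In particular,
$$\xi^k:=\mathrm{col}\big(F(x^{k+1})-p^k,\,0,\,\bar L\Delta\lambda^k\big)-\Phi\Delta u^k\in\mathcal Mu^{k+1}.\tag{5}$$

The step-size condition involves a constant $c\ge0$, which each theorem specifies.

**Assumption 1.** For all $i$, $\ \rho_i^{-1}>c+\|A_i\|$, $\ \sigma_i^{-1}>2d_i$ and $\ \tau_i^{-1}>\|A_i\|+3d_i$. ∎

**Lemma 2.** Under Assumption 1, there is $\varepsilon>0$ such that
$$\tfrac12\|u\|_\Phi^2\ge\tfrac c2\|x\|^2+\tfrac14\langle\bar L\lambda,\lambda\rangle+\varepsilon\|u\|^2\quad\text{for all }u.\tag{6}$$
Moreover, for any directions $p^k$ and any $u^*\in\mathcal Z$,
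$$\tfrac12\|u^{k+1}-u^*\|_\Phi^2+\langle p^k-F(x^*),x^{k+1}-x^*\rangle\le\tfrac12\|u^k-u^*\|_\Phi^2-\tfrac c2\|\Delta x^k\|^2-\varepsilon\|\Delta u^k\|^2.\tag{7}$$

*Proof.* Inequality (6) follows from $L\preceq2\,\mathrm{diag}(d_i)$ and the bounds
$$2\langle A_ix_i,\lambda_i\rangle\le\|A_i\|(\|x_i\|^2+\|\lambda_i\|^2),\qquad 2\langle\bar Lz,\lambda\rangle\le\langle\bar Lz,z\rangle+\langle\bar L\lambda,\lambda\rangle.$$
Since $-\mathcal Au^*\in(\mathcal B+\mathcal C)u^*$ and $\mathcal B+\mathcal C$ is monotone, (4) gives
$$\langle\Phi\Delta u^k,u^{k+1}-u^*\rangle+\langle p^k-F(x^*),x^{k+1}-x^*\rangle+\langle\bar L(\lambda^k-\lambda^*),\lambda^{k+1}-\lambda^*\rangle\le0.$$
By polarization, the last term is at least $-\frac14\langle\bar L\Delta\lambda^k,\Delta\lambda^k\rangle$. Expand the first term into squared norms and apply (6) to $\Delta u^k$. ∎

Necessity of a vertex cover follows from the classical failure of gradient play in a bilinear game.

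**Proposition 1.** If $S$ is not a vertex cover, there are a game on $\mathcal G$ with bounded $\Omega$ and an initial point such that the distance from $x^k$ to the set of v-GNE does not tend to zero. This holds for all step sizes and all behaviours of the agents in $S$.

*Proof.* Let $1,2\in T$ be adjacent. Take $g_i$ to be the indicator of $[-1,1]$, $A=0$, $b>0$, $f_1=\ell x_1x_2=-f_2$, and $f_i=0$ otherwise. Every v-GNE has $(x_1,x_2)=0$. The pair $(x_1,x_2)$ evolves autonomously, and a nonzero pair is never mapped to zero. Near zero the projection is inactive, and each step multiplies $x_1^2/\rho_1+x_2^2/\rho_2$ by $1+\rho_1\rho_2\ell^2>1$. ∎

### B. Correction by cross gradients

Our first scheme reflects only the part of $F$ that differs from $\nabla P$.

**Assumption 2.** The function $P$ in (2) is differentiable, and $\nabla P$ is $\ell_P$-Lipschitz on $\Omega$. ∎

Let $R=F-\nabla P$, with Lipschitz constant $\ell_R\le\ell+\ell_P$ on $\Omega$. By (2), $R_T=0$, so reflecting $R$ leaves the updates of the plain agents unchanged.

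> **Algorithm 2: Cross-gradient correction**
>
> Run Algorithm 1, where each $j\in S$ uses
> $$R_j(x^k)=\nabla_{x_j}f_j(x^k)-\textstyle\sum_{i\in T\cap\mathcal N_j}\nabla_{x_j}f_i(x^k),\qquad p_j^k=F_j(x^k)+R_j(x^k)-R_j(x^{k-1}).$$

Agent $j$ thus needs the marginal effect of its action on each plain neighbour. It can compute this itself if the interactions are pairwise and known at both ends of an edge. Otherwise, one extra message per iteration is sent along each edge from $T$ to $S$.

**Theorem 1.** Let $S$ be a vertex cover, and let Assumptions 1 and 2 hold with $c=\ell_P+2\ell_R$. Then the sequence $(u^k)$ generated by Algorithm 2 converges to a point of $\mathcal Z$, so $(x^k)$ converges to a v-GNE. Moreover, $\sum_{k\ge1}\mathrm{dist}(0,\mathcal Mu^k)^2<\infty$.

If in addition $m=0$, $F$ is $\eta$-strongly monotone, $\rho_i=1/(2c)$ and $x^{-1}=x^0$, then
$$\|x^k-x^*\|^2\le3\Big(1+\frac{2\eta}{3c}\Big)^{-k}\|x^0-x^*\|^2.$$

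*Proof.* The error made by not reflecting $\nabla P$ telescopes, once the Bregman distance of $P$ is subtracted from the Lyapunov function. See Appendix A. ∎

Unlike in [5], [6], [10], the uncorrected term $\nabla P$ need not be cocoercive. In fact, neither $\nabla P$ nor $R$ has to be monotone. In the strongly monotone case, the iteration count is linear in $c/\eta$, whereas the worst case of FB is quadratic in $\ell/\eta$.

### C. Correction by averaging

In our second scheme, the plain agents disclose nothing beyond their FB messages. Each correcting agent reflects its own gradient and is pulled towards the average of its past actions.

> **Algorithm 3: Averaging correction**
>
> Run Algorithm 1, where each $j\in S$ starts from $a_j^0=x_j^0$ and, with $\delta_k=1/(k+1)$, uses
> $$p_j^k=2F_j(x^k)-F_j(x^{k-1})+\ell\,(x_j^k-a_j^k),\qquad a_j^{k+1}=a_j^k+\delta_k(x_j^k-a_j^k).$$

**Theorem 2.** Let $S$ be a vertex cover, let $\Omega$ be bounded, and let Assumption 1 hold with $c=4\ell$. Then Algorithm 3 satisfies $\mathrm{dist}(u^k,\mathcal Z)\to0$, and the actions $y^k$ of the correcting agents converge.

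*Proof.* One Lyapunov inequality is used twice. Weighted by $\delta_k$, it shows that the averages converge. Without weights, it then controls the iterates. See Appendix B. ∎

The step sizes are constant, Assumption 2 is not needed, and no bound on the multipliers is assumed. When the v-GNE is not unique, we do not claim that the plain agents' actions converge to a single point.

Proposition 1 and Theorem 2 together answer our question.

**Corollary 1.** The following are equivalent.

(i) $S$ is a vertex cover of $\mathcal G$.

(ii) There is a rule for the agents in $S$ such that, in every game on $\mathcal G$ with bounded $\Omega$, Algorithm 1 with small enough constant step sizes drives the distance from $x^k$ to the set of v-GNE to zero, from every initial point. ∎

The least number of correcting agents is therefore the vertex cover number of $\mathcal G$. It is one on a star and at most $N/2$ on a bipartite graph.

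For a particular game, fewer may do. The proofs of Theorems 1 and 2 use the graph only through the identity $\nabla_vP=F_T$. They remain valid for any such $P$, that is, whenever the plain agents play an exact potential game among themselves for each fixed $y$.

## IV. Case Study: One Plain Agent Against Stationary Rules

Algorithm 2 uses extra information, and Algorithm 3 is time varying. One may hope instead to let the agents in $S$ run FBF or another standard method. We show that this fails, already with $m=0$ and $g_i=0$.

Let $\mathsf s$ be the forward shift, $(\mathsf sy)^k=y^{k+1}$.

**Definition 1.** A *stationary linear rule* with $K$ gradient evaluations consists of real Laurent polynomials $\mathsf m,\mathsf a_q,\mathsf b_q,\mathsf c_q,\mathsf B_{qr}$ in $\mathsf s$, for $1\le q,r\le K$, with $\mathsf m(1)=0$ and $\mathsf a_q(1)=\mathsf c_q(1)=1$. The agents in $S$ follow the rule if there are sequences $\gamma_q$ such that, at every time,
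$$\gamma_q=F_S\Big(\mathsf c_qv,\ \mathsf a_qy-\sum_r\mathsf B_{qr}\gamma_r\Big),\qquad\mathsf my+\sum_q\mathsf b_q\gamma_q=0.\tag{8}$$

The normalization makes every equilibrium a fixed point. The definition allows any finite memory, inertia, relaxation, alternating updates and implicit steps, including proximal point steps and exact best responses of $S$. It also covers Algorithm 3 with a common step size and constant $\delta_k$. The coefficients may depend on $\ell$ and on the plain agents' step sizes, but they are common to the agents in $S$.

Consider three agents on a triangle, with $T=\{1\}$ and the vertex cover $S=\{2,3\}$. Agent 1 chooses $v\in\mathbb R^2\cong\mathbb C$. Agents 2 and 3 choose scalars, and we write $y=x_2+\mathrm ix_3$. With $\langle v,y\rangle=\mathrm{Re}(\bar vy)$, the costs are
$$\begin{aligned}
f_1&=\phi(v+y)+\langle v,\alpha y\rangle+\tfrac\mu2|v|^2,\\
f_2&=\phi(v+y)-\langle v,\alpha y\rangle-\kappa x_2x_3,\\
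f_3&=\phi(v+y)-\langle v,\alpha y\rangle+\kappa x_2x_3.
\end{aligned}\tag{9}$$
Here $\phi$ is convex and rotation invariant, $\mu\ge0$, $\alpha\in\mathbb C$ and $\kappa\in\mathbb R$. The pseudo-gradient is
$$F_T=\nabla\phi(v+y)+\mu v+\alpha y,\qquad F_S=\nabla\phi(v+y)-\bar\alpha v+\mathrm i\kappa y.\tag{10}$$
It is the gradient of a convex function plus a skew linear map, hence monotone.

**Theorem 3.** Fix a stationary linear rule, a step size $\rho>0$ and $\ell>0$. There is a game (9), with real-analytic costs, an $\ell$-Lipschitz pseudo-gradient and the unique equilibrium $0$, in which the dynamics formed by (8) and
$$v^{k+1}=v^k-\rho F_T(v^k,y^k)$$
has a solution $x^k=e^{\mathrm ik\omega}x^0\ne0$, $k\in\mathbb Z$, with $\omega$ real.

*Proof.* View $\mathsf a,\mathsf c$ as columns and $\mathsf b$ as a row. Set $M(w)=(I+w\mathsf B(1))^{-1}$ and $\mathsf d=\mathsf c'(1)-\mathsf a'(1)$, and define the real rational functions
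$$\beta(w)=\mathsf b(1)M(w)\mathbf 1,\qquad\psi(w)=\frac{\mathsf m'(1)-w\,\mathsf b(1)M(w)\mathsf d}{\beta(w)}.\tag{11}$$
If $\beta\equiv0$, the rule has a spurious fixed point. If $\psi$ is constant, it fails in a quadratic game. If $\psi$ is not constant, it fails for a suitable non-quadratic $\phi$. See Appendix C. ∎

The orbit is bounded, so large enough box constraints are never active along it. Boundedness of $\Omega$ therefore does not explain the contrast with Theorem 2.

The table lists some rules with $\mathsf m=\mathsf s-1$ and $\mathsf a_q=1$. Entries of $\mathsf B$ that are not shown are zero.

| Rule of the agents in $S$ | Data | $\psi(w)$ |
|---|---|---|
| FB, or FBHF (equal when $m=0$) | $\mathsf c=1$, $\mathsf b=\rho$ | $1/\rho$ |
| FBF | $\mathsf c=(1,\mathsf s)^\top$, $\mathsf B_{21}=\rho$, $\mathsf b=(0,\rho)$ | $1/\rho$ |
| Reflection [6] | $\mathsf c=1$, $\mathsf b=\rho(2-\mathsf s^{-1})$ | $1/\rho$ |
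| Alternating reflection [13] | $\mathsf c=\mathsf s$, $\mathsf b=\rho(2-\mathsf s^{-1})$ | $1/\rho-w$ |

By the second row, the FBF algorithm of [3] loses its guarantee, for every step size, if a single agent skips the second forward step. The last row shows that Theorem 3 cannot be proved with quadratic games alone.

**Proposition 2.** Let $S$ be a vertex cover, $m=0$, $g_i=0$ and $F$ affine, and let all agents use a step size $\rho<1/(3\ell)$. If the correcting agents follow
$$y^{k+1}=y^k-\rho\big(2F_S(v^{k+1},y^k)-F_S(v^k,y^{k-1})\big),$$
then $x^k$ converges to an equilibrium.

*Proof.* After a shift of the time index, the argument for Theorem 1 applies. See Appendix A. ∎

## V. Conclusion

To make the preconditioned FB algorithm converge in all monotone games on a graph, it is necessary and sufficient to modify the agents of a vertex cover. They can use either cross gradients or a running average, but no common stationary linear rule based on their own gradients works in general. We have not obtained a rate for the averaging correction, and we have not treated directed interference graphs.

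## VI. Appendix

### A. Convergence of the cross-gradient correction

*Proof of Theorem 1.* Let $e^k=R(x^k)-R(x^{k-1})$. Since $R_T=0$, we have $p^k=F(x^k)+e^k$ for all agents. Hence
$$p^k=F(x^{k+1})-(e^{k+1}-e^k)-\big(\nabla P(x^{k+1})-\nabla P(x^k)\big),\qquad\|e^k\|\le\ell_R\|\Delta x^{k-1}\|.\tag{12}$$
We use nothing else about $p^k$.

Let $D(x,x')=P(x)-P(x')-\langle\nabla P(x'),x-x'\rangle$, so that $|D(x,x')|\le\frac{\ell_P}2\|x-x'\|^2$ on $\Omega$. Fix $u^*\in\mathcal Z$. The three-point identity, which does not require convexity, reads
$$\langle\nabla P(x^{k+1})-\nabla P(x^k),x^{k+1}-x^*\rangle=D(x^*,x^{k+1})-D(x^*,x^k)+D(x^{k+1},x^k).$$
We also have
$$\langle e^{k+1}-e^k,x^{k+1}-x^*\rangle=\langle e^{k+1},x^{k+1}-x^*\rangle-\langle e^k,x^k-x^*\rangle-\langle e^k,\Delta x^k\rangle,$$
where $|\langle e^k,\Delta x^k\rangle|\le\frac{\ell_R}2(\|\Delta x^{k-1}\|^2+\|\Delta x^k\|^2)$. Define
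$$V^k(u^*)=\tfrac12\|u^k-u^*\|_\Phi^2-D(x^*,x^k)-\langle e^k,x^k-x^*\rangle+\tfrac{\ell_R}2\|\Delta x^{k-1}\|^2.$$
Insert (12) and the two identities into (7). The terms that do not telescope add up to at most $(\frac{\ell_P}2+\ell_R)\|\Delta x^k\|^2=\frac c2\|\Delta x^k\|^2$. Therefore
$$V^{k+1}+\langle F(x^{k+1})-F(x^*),x^{k+1}-x^*\rangle+\varepsilon\|\Delta u^k\|^2\le V^k.\tag{13}$$
By Young's inequality and (6),
$$V^k\ge\tfrac12\|u^k-u^*\|_\Phi^2-\tfrac{\ell_P+\ell_R}2\|x^k-x^*\|^2\ge\varepsilon\|u^k-u^*\|^2.\tag{14}$$

Since $F$ is monotone, $(u^k)$ is bounded and $\sum_k\|\Delta u^k\|^2<\infty$. By (5) and (12), $\sum_k\|\xi^k\|^2<\infty$. As $\mathcal M$ has a closed graph, any cluster point $\bar u$ of $(u^k)$ lies in $\mathcal Z$. The nonincreasing sequence $V^k(\bar u)$ tends to zero along a subsequence, hence tends to zero. Now (14) gives $u^k\to\bar u$.

In the strongly monotone case, $u=x$ and $\Phi=2cI$, so we can take $\varepsilon=c/2$. We may assume $\eta\le c$, since otherwise $\Omega$ is a single point. Young's inequality gives
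$$V^k\le\tfrac{3c}2\|x^k-x^*\|^2+\tfrac c2\|\Delta x^{k-1}\|^2.$$
Thus (13) implies $(1+\frac{2\eta}{3c})V^{k+1}\le V^k$. The rate follows from (14) and $V^0\le\frac{3c}2\|x^0-x^*\|^2$. ∎

*Proof of Proposition 2.* By (2), the constant matrix $J=\partial_vF_T$ is symmetric, and $\|J\|\le\ell$. The sequence $\tilde x^k=(v^{k+1},y^k)$ satisfies $\tilde x^{k+1}=\tilde x^k-\rho p^k$, with
$$p_T^k=F_T(\tilde x^{k+1})-J(v^{k+2}-v^{k+1}),\qquad p_S^k=2F_S(\tilde x^k)-F_S(\tilde x^{k-1}).$$
So (12) holds for $(\tilde x^k)$, with $\frac12\langle v,Jv\rangle$ in place of $P$, with $e^k=(0,F_S(\tilde x^k)-F_S(\tilde x^{k-1}))$, and with $\ell_P=\ell_R=\ell$. The previous proof applies with $c=3\ell$. ∎

### B. Convergence of the averaging correction

Let $\Gamma$ be the diameter of $\Omega$ and $h^k=y^k-a^k$. By convexity, $a^k\in\prod_{j\in S}\Omega_j$, so $\|h^k\|\le\Gamma$.

*Step 1: a Lyapunov inequality.* Fix $u^*\in\mathcal Z$, write $\tilde F^k=F(x^k)-F(x^*)$, and define
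$$\begin{aligned}Q(v,a)&=P(v,a)-P(v^*,a)-\langle F_T(x^*),v-v^*\rangle\\&=\int_0^1\langle F_T(v^*+s(v-v^*),a)-F_T(x^*),\,v-v^*\rangle\,ds.\end{aligned}$$
Then $\nabla_vQ(v,a)=F_T(v,a)-F_T(x^*)$, and the integral form gives
$$|Q(v,a)-Q(v,a')|\le\ell\Gamma\|a-a'\|,\qquad|Q(v,a)|\le\tfrac\ell2\|v-v^*\|^2+\ell\Gamma\|a-y^*\|.\tag{15}$$

By the definition of $p^k$,
$$\begin{aligned}
\langle p^k-F(x^*),x^{k+1}-x^*\rangle={}&\langle\tilde F^k,x^k-x^*\rangle+\langle\tilde F_T^k,\Delta v^k\rangle+\langle\tilde F_S^k-\tilde F_S^{k-1},\Delta y^k\rangle\\
&+\langle\tilde F_S^k,y^{k+1}-y^*\rangle-\langle\tilde F_S^{k-1},y^k-y^*\rangle\\
&+\ell\|h^k\|^2+\ell\langle h^k,\Delta y^k\rangle+\ell\langle h^k,a^k-y^*\rangle.
\end{aligned}$$
The first term is nonnegative. In the second, replace $y^k$ by $a^k$, apply the descent lemma to $Q(\cdot,a^k)$, and use (15):
$$\langle\tilde F_T^k,\Delta v^k\rangle\ge Q(v^{k+1},a^{k+1})-Q(v^k,a^k)-\tfrac\ell2\|\Delta v^k\|^2-\ell\|h^k\|\|\Delta v^k\|-\ell\Gamma^2\delta_k.$$
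The third term is at least $-\frac\ell2\|\Delta x^{k-1}\|^2-\frac\ell2\|\Delta y^k\|^2$. Finally,
$$\|h^k\|\big(\|\Delta v^k\|+\|\Delta y^k\|\big)\le\tfrac12\|h^k\|^2+\|\Delta x^k\|^2.$$
With $E^k=\langle\tilde F_S^{k-1},y^k-y^*\rangle+Q(v^k,a^k)+\frac\ell2\|\Delta x^{k-1}\|^2$, these estimates give
$$\langle p^k-F(x^*),x^{k+1}-x^*\rangle\ge E^{k+1}-E^k-2\ell\|\Delta x^k\|^2+\tfrac\ell2\|h^k\|^2+\ell\langle h^k,a^k-y^*\rangle-\ell\Gamma^2\delta_k.$$

Set
$$\begin{aligned}
U^k(u^*)&=\tfrac12\|u^k-u^*\|_\Phi^2+E^k+\tfrac\varepsilon2\|\Delta x^{k-1}\|^2,\\
r_k&=\tfrac\varepsilon2\big(\|\Delta u^k\|^2+\|\Delta x^{k-1}\|^2\big)+\tfrac\ell2\|h^k\|^2.
\end{aligned}$$
Note that $r_k$ does not depend on $u^*$. Since $c=4\ell$, inequality (7) yields
$$U^{k+1}\le U^k-r_k-\ell\langle h^k,a^k-y^*\rangle+\ell\Gamma^2\delta_k.\tag{16}$$
From $\|\tilde F^{k-1}\|\le\ell\|x^k-x^*\|+\ell\|\Delta x^{k-1}\|$, Young's inequality and (15), we get $E^k\ge-\frac{3\ell}2\|x^k-x^*\|^2-\ell\Gamma\|a^k-y^*\|$. Hence, by (6),
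$$U^k\ge\varepsilon\|u^k-u^*\|^2-\ell\Gamma\|a^k-y^*\|\ge-\ell\Gamma^2.\tag{17}$$

*Step 2: compactness.* We claim that if $r_k\to0$ along a subsequence, then there is $\bar u\in\mathcal Z$ such that, along a further subsequence,
$$u^k\to\bar u,\qquad a^k\to\bar y,\qquad U^k(\bar u)\to0.$$

Along the given subsequence, the residual $\xi^k=(\xi_x,\xi_z,\xi_\lambda)$ in (5) tends to zero. Write $u^{k+1}=(x,z,\lambda)$. The component $x$ is bounded by assumption.

To bound $z$, note that $\xi_z=\bar L\lambda$ and that normal vectors to the nonnegative orthant are nonpositive. The last row of (5) then gives
$$\bar Lz\le\xi_z-\xi_\lambda+\bar b-\mathbf Ax.$$
So $\bar Lz$ is bounded above. Its blocks sum to zero, so it is bounded. Algorithm 1 preserves $\sum_i\sigma_i^{-1}z_i$, and the linear map $z\mapsto(\bar Lz,\sum_i\sigma_i^{-1}z_i)$ is injective. Hence $z$ is bounded.

To bound $\lambda$, take $\hat x$ from Standing Assumption 3 and the corresponding $\hat z$ from (3). As $G(\hat x)\neq\emptyset$, the set $\mathcal M(\hat x,\hat z,0)$ contains a point $(\hat\xi_x,0,\pi)$ with $\pi=\mathbf 1_N\otimes(b-A\hat x)/N>0$. Monotonicity of $\mathcal M$ gives
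$$\langle\pi-\xi_\lambda,\lambda\rangle\le\langle\xi_x-\hat\xi_x,x-\hat x\rangle+\langle\xi_z,z-\hat z\rangle.$$
The right side is bounded, $\lambda\ge0$, and eventually $\pi-\xi_\lambda\ge\pi/2$. Hence $\lambda$ is bounded.

A further subsequence of $u^{k+1}$ thus converges, and its limit $\bar u$ lies in $\mathcal Z$ because the graph of $\mathcal M$ is closed. Since $\Delta u^k$, $\Delta x^{k-1}$ and $h^k$ tend to zero along it, the claim follows from (15).

*Step 3: the averages converge.* By (17),
$$\Lambda^k(u^*)=\delta_k\big(U^k(u^*)+\ell\Gamma^2\big)+\tfrac\ell2\|a^k-y^*\|^2$$
is a sum of two nonnegative terms. We use $\delta_{k+1}\le\delta_k$, (16) and $a^{k+1}=a^k+\delta_kh^k$. The terms in $\langle h^k,a^k-y^*\rangle$ cancel, leaving
$$\Lambda^{k+1}\le\Lambda^k-\delta_kr_k+\tfrac32\ell\Gamma^2\delta_k^2.$$
As $\sum\delta_k^2<\infty$, the sequence $\Lambda^k(u^*)$ converges for every $u^*\in\mathcal Z$, and $\sum\delta_kr_k<\infty$. As $\sum\delta_k=\infty$, we have $\liminf r_k=0$. Step 2 provides $\bar u\in\mathcal Z$ with $\Lambda^k(\bar u)\to0$ along a subsequence, and hence along the whole sequence. Therefore $a^k\to\bar y$.

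*Step 4: the iterates approach $\mathcal Z$.* Let $\mathcal Z'=\{u^*\in\mathcal Z:y^*=\bar y\}$ and $W_k=\inf_{u^*\in\mathcal Z'}U^k(u^*)$. By (16),
$$W_{k+1}\le W_k-r_k+o_k,\qquad o_k:=\ell\Gamma\|a^k-\bar y\|+\ell\Gamma^2\delta_k\to0.$$

Fix $\theta>0$. There is $\vartheta>0$ such that, for all large $k$, $W_k>\theta$ implies $r_k\ge\vartheta$. Otherwise, $W_k>\theta$ and $r_k\to0$ along some subsequence. Step 2 would then give a point $u'\in\mathcal Z$ with $y'=\lim a^k=\bar y$ and $W_k\le U^k(u')\to0$ along a further subsequence, a contradiction.

For large $k$ we also have $o_k\le\min\{\vartheta/2,\theta\}$. Then $W_{k+1}\le W_k-\vartheta/2$ if $W_k>\theta$, and $W_{k+1}\le2\theta$ otherwise. So eventually $W_k\le2\theta$. As $\theta$ was arbitrary, $\limsup W_k\le0$. By (17),
$$\varepsilon\,\mathrm{dist}(u^k,\mathcal Z')^2\le W_k+\ell\Gamma\|a^k-\bar y\|.$$
Hence $\mathrm{dist}(u^k,\mathcal Z')\to0$, which proves both claims of Theorem 2. ∎

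### C. Failure of the stationary linear rules

The map (10) commutes with multiplication by any $\zeta\in\mathbb C$ with $|\zeta|=1$. Hence $(v^k,y^k,\gamma^k)=\zeta^k(v,y,\gamma)$, with $\gamma\in\mathbb C^K$, solves the dynamics if and only if
$$(\zeta-1)v+\rho F_T(v,y)=0,\tag{18}$$
$$\gamma_q=F_S\big(\mathsf c_q(\zeta)v,\ \mathsf a_q(\zeta)y-(\mathsf B(\zeta)\gamma)_q\big),\qquad\mathsf m(\zeta)y+\mathsf b(\zeta)\gamma=0.\tag{19}$$
We solve these equations in three cases. In each, $\mu$, $\alpha$, $\kappa$ and $\sup\|\nabla^2\phi\|$ can be taken arbitrarily small, so that $F$ is $\ell$-Lipschitz. The equilibria are the zeros of $F$, and we will use the identity
$$\langle F(x),x\rangle=\langle\nabla\phi(v+y),v+y\rangle+\mu|v|^2.\tag{20}$$

*Case 1: $\beta\equiv0$.* Take $\phi=0$, $\alpha=0$ and $\mu=\kappa>0$ small. The only zero of $F$ is the origin. However, $\zeta=1$, $v=0$, $y=1$ and $\gamma=\mathrm i\kappa M(\mathrm i\kappa)\mathbf 1$ solve (18) and (19), because $\mathsf b(1)\gamma=\mathrm i\kappa\beta(\mathrm i\kappa)=0$.

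*Case 2: $\beta\not\equiv0$ and $\psi$ is constant.* This constant is real. Fix a small $\kappa>0$ such that, for $w=\mathrm i\kappa$, the matrix $M(w)$ exists and $\beta(w)\ne0$. Take $\phi=0$, $\alpha>0$, $v=1$ and $\zeta=e^{\mathrm i\omega}$, with $\omega>0$ small. Then (19) is linear, and is solved by
$$\gamma=(I+w\mathsf B)^{-1}(w\,\mathsf a\,y-\alpha\,\mathsf c),\qquad y=\frac\alpha wH,\qquad H=\frac{w\,\mathsf b(I+w\mathsf B)^{-1}\mathsf c}{\mathsf m+w\,\mathsf b(I+w\mathsf B)^{-1}\mathsf a},$$
with all polynomials evaluated at $\zeta$. As $\omega\to0$, the denominator tends to $w\beta(w)\ne0$. By (11),
$$H=1-(\zeta-1)\frac{\psi}{w}+O(\omega^2)=1-\frac{\omega\psi}\kappa+O(\omega^2).$$
In particular, $\mathrm{Re}\,H\to1$ and $\mathrm{Im}\,H=O(\omega^2)$.

Equation (18) reads $\zeta-1+\rho\mu-\mathrm i\rho\alpha^2H/\kappa=0$. It holds if we choose
$$\alpha^2=\frac{\kappa\sin\omega}{\rho\,\mathrm{Re}\,H},\qquad\rho\mu=1-\cos\omega-\sin\omega\,\frac{\mathrm{Im}\,H}{\mathrm{Re}\,H}=\frac{\omega^2}2+O(\omega^3).$$
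For small $\omega$, both $\alpha$ and $\mu$ are positive and small. At a zero of $F$, (20) gives $v=0$, and then $F_T=\alpha y$ gives $y=0$.

*Case 3: $\beta\not\equiv0$ and $\psi$ is not constant.* A nonconstant rational function takes each value finitely often. So there are arbitrarily small $0<\theta_1<\theta_2<2\theta_1$ at which $M$ exists, $\beta\ne0$ and $\psi(\theta_1)\ne\psi(\theta_2)$. For $r\in\mathbb C$, let
$$\phi_0(r)=\tfrac12(2\theta_1-\theta_2)|r|^2+2^{3/2}(\theta_2-\theta_1)\sqrt{1+|r|^2}.$$
This function is analytic, rotation invariant and strongly convex, with $\nabla^2\phi_0\preceq3\theta_2I$. At $r=1$, in real and imaginary coordinates,
$$\nabla\phi_0(1)=\theta_2,\qquad\Theta:=\nabla^2\phi_0(1)=\mathrm{diag}(\theta_1,\theta_2).$$

For a small $t>0$ and unknowns $\nu,\chi\in\mathbb R$ and $\hat\gamma\in\mathbb C^K$, set
$$\phi(r)=t^2\phi_0(r/t),\quad\mu=0,\quad y=\frac{1+\mathrm i}{\sqrt2},\quad v=t-y,\quad\zeta=e^{\mathrm i\nu t^2},\quad\gamma=t^2\hat\gamma.$$
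Then $\nabla^2\phi\preceq3\theta_2I$ and $\nabla\phi(v+y)=\theta_2t$. Choose the remaining parameters of the game as
$$\alpha=-\bar y\Big(\theta_2t+\frac{(\zeta-1)v}\rho\Big),\qquad\kappa=\chi t^2-\mathrm{Im}\big(\bar y(\theta_2t-\bar\alpha v)\big).$$
Both are smooth in $(t,\nu,\chi)$ and vanish at $t=0$.

The choice of $\alpha$ is exactly (18). The choice of $\kappa$ gives $\mathrm{Im}(\bar yF_S(v,y))=\chi t^2$. The real part $\langle F_S,y\rangle$ is determined by (20) and (18). Together,
$$t^{-2}F_S(v,y)=\Big(\theta_2+\mathrm i\chi-\frac{1-\cos(\nu t^2)}{\rho t^2}|v|^2\Big)y.\tag{21}$$

It remains to solve (19). The $q$-th gradient is evaluated at $(v+t^2v_q,\,y+t^2y_q)$, where
$$v_q=\frac{\mathsf c_q(\zeta)-1}{t^2}\,v,\qquad y_q=\frac{\mathsf a_q(\zeta)-1}{t^2}\,y-(\mathsf B(\zeta)\hat\gamma)_q.$$
After division by $t^2$, (19) becomes
$$\begin{aligned}
\hat\gamma_q&=t^{-2}F_S(v,y)+\frac{\nabla\phi_0\big(1+t(v_q+y_q)\big)-\nabla\phi_0(1)}t-\bar\alpha v_q+\mathrm i\kappa y_q,\\
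0&=t^{-2}\mathsf m(\zeta)y+\mathsf b(\zeta)\hat\gamma.
\end{aligned}\tag{22}$$
These are $2K+2$ real equations in the $2K+2$ real unknowns $(\hat\gamma,\nu,\chi)$. By (21) and the normalization in Definition 1, they extend smoothly to $t=0$. There $v=-y$, and they reduce to the affine system
$$\hat\gamma_q=(\theta_2+\mathrm i\chi)y-\Theta\big(\mathrm i\nu\mathsf d_qy+(\mathsf B(1)\hat\gamma)_q\big),\qquad\mathrm i\nu\mathsf m'(1)y+\mathsf b(1)\hat\gamma=0.$$
The real and imaginary parts of the first equation give
$$\sqrt2\,\mathrm{Re}\,\hat\gamma=M(\theta_1)\big((\theta_2-\chi)\mathbf 1+\theta_1\nu\mathsf d\big),\qquad
\sqrt2\,\mathrm{Im}\,\hat\gamma=M(\theta_2)\big((\theta_2+\chi)\mathbf 1-\theta_2\nu\mathsf d\big).$$
By (11), the second equation is then equivalent to
$$\theta_2-\chi=\nu\psi(\theta_1),\qquad\theta_2+\chi=-\nu\psi(\theta_2).$$
This pair has exactly one solution, with $\nu=2\theta_2/(\psi(\theta_1)-\psi(\theta_2))$.

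A square affine system with exactly one solution has an invertible Jacobian. By the implicit function theorem, (22) has a solution for every small $t>0$, and this solution stays bounded as $t\to0$. We obtain a game (9) with $\alpha,\kappa=O(t)$ and a circular orbit on which $|y^k|=1$.

Finally, $|\alpha|=\theta_2t+O(t^2)\ne0$. At a zero of $F$, (20) and strong convexity give $v+y=0$, and then $F_T=\alpha y$ gives $y=v=0$. This completes the proof of Theorem 3. ∎

## References

[1] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *Ann. Oper. Res.*, vol. 175, 2010.

[2] P. Yi and L. Pavel, "An operator splitting approach for distributed generalized Nash equilibria computation," *Automatica*, vol. 102, 2019.

[3] B. Franci, M. Staudigl and S. Grammatico, "Distributed forward-backward (half) forward algorithms for generalized Nash equilibrium seeking," arXiv:1910.13903.

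[4] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, vol. 38, 2000.

[5] L. M. Briceño-Arias and D. Davis, "Forward-backward-half forward algorithm for solving monotone inclusions," *SIAM J. Optim.*, vol. 28, 2018.

[6] Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," *SIAM J. Optim.*, vol. 30, 2020.

[7] B. Franci and S. Grammatico, "Stochastic generalized Nash equilibrium seeking in merely monotone games," arXiv:2002.08318.

[8] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information," arXiv:2104.11096.

[9] P. Latafat, T. Tatarenko and A. Bemporad, "Correcting best responses: Decision-dependent proximal point methods for monotone games," arXiv:2612.21003.

[10] M. Morin, S. Banert and P. Giselsson, "Nonlinear forward-backward splitting with momentum correction," arXiv:2112.00481.

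[11] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

[12] K. Abe, M. Sakamoto, K. Ariu and A. Iwasaki, "Asymmetric perturbation in solving bilinear saddle-point optimization," arXiv:2506.05747.

[13] E. Yazdandoost Hamedani and N. S. Aybat, "A primal-dual algorithm for general convex-concave saddle point problems," arXiv:1803.01401.

[14] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, 1993.

[15] D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls and T. Graepel, "The mechanics of n-player differentiable games," *ICML*, 2018.

[16] J. Zhang, P. Xiao, R. Sun and Z.-Q. Luo, "A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems," *NeurIPS*, 2020.

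[17] C. Savcı, "GARIP: A running-average moving reference for last-iterate self-play in two-player zero-sum games," arXiv:2606.22688.

[18] Y. Arjevani, S. Shalev-Shwartz and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," *J. Mach. Learn. Res.*, vol. 17, 2016.

[19] N. Golowich, S. Pattathil and C. Daskalakis, "Tight last-iterate convergence rates for no-regret learning in multi-player games," arXiv:2010.13724.
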